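# Optimal Learning Curves for Gaussian Process Regression under Graph Mismatch on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a random $d$-regular graph, $d\ge3$, which the student knows imperfectly: a random fraction $\alpha$ of the edges is missing and a fraction $\beta$ has been rewired. The target is a Gaussian process on the true graph whose kernel is a polynomial in the adjacency matrix, for example the $p$-step random walk kernel. Examples carry Gaussian noise of positive variance. We ask for the smallest error that any learning algorithm can reach, always letting the number of vertices $V$ tend to infinity first. For $\beta=0$ we determine this error exactly. For the random walk kernel with $p\to\infty$ and $\alpha,\beta\to0$, we determine it with both kinds of damage present. It follows a one-parameter family of master curves, and the number of examples needed for a fixed error is of order $V\max(p^{-1/2},\alpha+\beta)^3$. If also $p(\alpha+\beta)^2\to\infty$, the curve has a closed algebraic form, and wrong edges cost eight times as many examples as the same fraction of missing edges. In these limits the optimum is attained by Gaussian process regression with a non-backtracking walk kernel.

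## 1. Introduction

Gaussian process (GP) regression on a graph uses the edges to decide which vertices should have similar outputs (Kondor and Lafferty, 2002; Smola and Kondor, 2003). Its performance is summarised by the *learning curve*, the mean squared error as a function of the number $N$ of examples. For a known sparse random graph, Urry and Sollich (2012, 2013) predicted this curve by the replica and cavity methods. For regular graphs they also found, from the eigenvalue approximation of Sollich (1999), that the curves for the $p$-step random walk kernel collapse onto a master curve in the variable $Np^{3/2}/V$. A smooth enough target can thus be learned from an arbitrarily small fraction of the vertices.

Measured networks, however, contain errors. Urry and Sollich (2013) end by raising the problem of *graph mismatch*, in which the student has only partial knowledge of the teacher's graph. The basic question is how much of the benefit of smoothness survives.

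Earlier analyses of mismatched GPs alter the kernel or the noise level on a known input space (Sollich, 2002), and the minimax bounds of Chen et al. (2016) assume a known graph. Work on uncertain graphs bounds the sensitivity of given filters or networks to edge changes (Gama et al., 2020; Kenlay et al., 2021), or designs estimators by perturbation theory (Ceci and Barbarossa, 2020). We know of no earlier calculation of the best possible learning curve under graph mismatch.

The obstacle is that the problem is not Gaussian. Given the damaged graph, the target is a mixture of GPs over all graphs that could be the true one. An optimal student may use the examples to guess where lost edges went and which visible edges are false. A lower bound must cover every such strategy.

The paper is organised as follows. Section 2 defines the model and the kernel the student should use, and Section 3 states the theorems. Section 4 shows that lost edges can be forgotten, which settles the case of missing edges. Section 5 treats large lengthscales and wrong edges. Section 6 discusses what remains open.

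### 1.1 Main Results

We obtain three results for random $d$-regular graphs, with noise variance $\sigma^2>0$, unit prior variance, and $V\to\infty$ taken first.

First, with missing edges only, the optimal error is the mean posterior variance on a percolation cluster of the regular tree. With either kind of damage, at least of order $(\alpha+\beta)^3V$ examples are needed for every polynomial kernel, however smooth (Theorem 1).

Second, at large lengthscales and small $\alpha,\beta$, the optimal error is given by the eigenvalue approximation after the teacher's covariance at distance $l$ is multiplied by $e^{-\eta l}$, where $\eta\sim\beta+\alpha/2$ (Theorem 2).

Third, for the random walk kernel with $\alpha,\beta\to0$ and $p(\alpha+\beta)^2\to\infty$, the number of examples that is necessary and sufficient for error $\epsilon\in(0,1)$ satisfies (Corollary 3)

$$
\frac NV\sim\frac{2d(d-1)}{(d-2)^2}\Big(\beta+\frac\alpha2\Big)^3\,\frac{(\sigma^2+\epsilon)(1-\epsilon^2)}{\epsilon^4}.\tag{1}
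$$

The teacher's lengthscale does not appear in this formula.

## 2. Kernels on Incompletely Known Graphs

Throughout, $d\ge3$ and $\sigma^2>0$ are fixed and $q=d-1$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms.

### 2.1 The $d$-Regular Tree

We recall some standard facts (Figà-Talamanca and Nebbia, 1991). The shells of the tree have volumes $v_0=1$ and $v_l=dq^{l-1}$. Its adjacency spectrum is $\lambda=2\sqrt q\cos\vartheta$, $\vartheta\in[0,\pi]$, with spectral measure and spherical functions

$$
\rho(\mathrm d\vartheta)=\frac{2dq}{\pi}\frac{\sin^2\vartheta\,\mathrm d\vartheta}{d^2-4q\cos^2\vartheta},\qquad
\varphi_l(\vartheta)=q^{-l/2}\Big[\cos l\vartheta+\frac{d-2}{d}\sin l\vartheta\cot\vartheta\Big].
$$

We write $\varphi_l=\varphi_l(0)=q^{-l/2}[1+l(d-2)/d]$, so that $|\varphi_l(\vartheta)|\le\varphi_l$. With $\chi=(d-2)^2/(dq)$,

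$$
v_l\varphi_l^2\le\tfrac32(1+l)^2,\qquad v_l\varphi_l^2\sim\chi l^2\ \ (l\to\infty),\qquad \frac{\mathrm d\rho}{\mathrm d\vartheta}\sim\frac{2\vartheta^2}{\pi\chi}\ \ (\vartheta\to0).\tag{2}
$$

Let $A_l(F)$ be the matrix counting non-backtracking walks of length $l$ in a graph $F$. On every $d$-regular graph, $A_l$ is the same polynomial in the adjacency matrix $A$. Its value at $2\sqrt q\cos\vartheta$ is $v_l\varphi_l(\vartheta)$.

A *polynomial kernel* is a polynomial $c$, of degree $p$, with $c\ge0$ on $[-d,d]$ and $\int c\,\mathrm d\rho=1$. On a $d$-regular graph,

$$
c(A)=\sum_{l=0}^pC_lA_l,\qquad C_l=\int c\,\varphi_l(\vartheta)\,\mathrm d\rho,\qquad C_0=1,\qquad |C_l|\le\varphi_l.
$$

The *random walk kernel* is $c(\lambda)\propto(1-a^{-1}+\lambda/(ad))^p$ with $a\ge2$.

### 2.2 The Mismatch Model

The teacher's graph $G$ is a uniformly random pairing of $d$ half-edges at each of $V$ vertices. The target is $f\sim\mathcal N(0,c(A_G))$.

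Let $\alpha,\beta\ge0$ with $\alpha+\beta<1$. Break each edge of $G$ independently with probability $\alpha+\beta$, and call the graph of intact edges $G_0$. Pair the free half-edges again, uniformly at random, to obtain a regular graph $G_1$. The student's graph $G_s$ contains $G_0$, and contains each new edge independently with probability $\beta/(\alpha+\beta)$. The student is not told which edges are new. Thus $\beta=0$ is pure deletion and $\alpha=0$ is pure rewiring.

Given $G_0$, the broken edges of $G$ form a uniform pairing, independent of $G_s$. In particular $(G_0,G_1)$ has the same law as $(G_0,G)$. So $G_1$ is a uniform pairing whose edges are independently correct, absent or wrong, with probabilities $1-\alpha-\beta$, $\alpha$ and $\beta$. Define

$$
e^{-b}=\frac{1-\alpha-\beta}{1-\alpha},\qquad e^{-\eta}=e^{-b}\sqrt{1-\alpha}.
$$

Given $G_s$, its edges are correct independently with probability $e^{-b}$. We have $b\le\eta$ and $\alpha\le2\eta$, and $\eta\sim\beta+\alpha/2$ as $\alpha,\beta\to0$.

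The student receives $N=\lfloor\nu V\rfloor$ examples $y_\mu=f_{x_\mu}+\sigma z_\mu$, with independent uniform vertices $x_\mu$ and standard Gaussians $z_\mu$. The *optimal learning curve* is

$$
\epsilon_V(\nu)=\inf_{\hat f}\frac1V\,\mathbb E\,|\hat f(G_s,x,y)-f|^2 .
$$

The infimum is over all measurable predictors, which may depend on all parameters of the model.

### 2.3 A Non-Backtracking Kernel for the Student

Given a partial pairing $F$, attach an infinite $q$-ary tree to each free half-edge. The result $\hat F$ is $d$-regular. A non-backtracking walk that enters an attached tree never returns, so the restriction of $c(A_{\hat F})$ to the original vertices is

$$
K[F]=\sum_lC_lA_l(F).
$$

In particular $0\le K[F]\le(\max_{[-d,d]}c)I$.

Let $H$ be $G_s$ without the edges that lie on cycles of length at most $2p$, and let $H_0=H\cap G_0$. The expected number of removed edges stays bounded as $V\to\infty$. Two vertices of $H$ are joined by at most one non-backtracking walk of length at most $p$, and that walk is a path. The student's kernel will be

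$$
K=\sum_lC_le^{-bl}A_l(H)=\mathbb E\big[K[H_0]\,\big|\,G_s\big].\tag{3}
$$

It is positive semi-definite and has unit diagonal.

For a covariance matrix $\Sigma$, we write $\epsilon(\Sigma)=\mathbb E\operatorname{tr}\Gamma/V$ for the Bayes error of matched GP regression. Here $\Gamma$ is the posterior covariance and the average is over the inputs.

## 3. Learning Curves under Graph Mismatch

### 3.1 Fixed Lengthscale

Consider the GP on the $d$-regular tree with covariance $C_l$ at distance $l$. Delete each edge independently with probability $\alpha$. Observe an independent Poisson$(\nu)$ number of noisy examples at each vertex still connected to the root. Let $\epsilon_{\rm tree}(\nu,\alpha)$ be the expected posterior variance at the root.

**Theorem 1.** *Fix a polynomial kernel and $\nu,\alpha,\beta$.*

*(a) If $\beta=0$, then $\epsilon_V(\nu)\to\epsilon_{\rm tree}(\nu,\alpha)$ as $V\to\infty$. GP regression with the kernel (3) attains this limit.*

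*(b) If $\alpha+\beta>0$, then*

$$
\liminf_{V\to\infty}\epsilon_V(\nu)\ge1-\sqrt{3\nu/(\alpha+\beta)^3}.
$$

*The bound also holds for students who choose $N$ distinct input vertices adaptively.*

In the language of the cavity method, part (a) says that each incoming message should be replaced by the data-free message with probability $\alpha$.

### 3.2 Large Lengthscales

Now consider a sequence of parameters $(c,\alpha,\beta,\nu)$ and lengths $\ell\to\infty$. We assume that, for a constant $B$ and a continuous function $\psi$,

$$
\eta\ell\le B,\qquad |C_l|e^{-\eta l}\le B\varphi_le^{-l/(B\ell)},\qquad \frac{C_le^{-\eta l}}{\varphi_l}\to\psi(r)\ \text{ whenever }\ \frac l\ell\to r\in[0,\infty).\tag{4}
$$

Define

$$
S(k)=\int_0^\infty r^2\psi(r)\frac{\sin kr}{kr}\,\mathrm dr,\qquad \Phi(z)=\frac2\pi\int_0^\infty\frac{k^2S(k)}{1+zS(k)}\,\mathrm dk .
$$

We show in Section 5.1 that $S\ge0$ and $\Phi(0)=1$. So $\Phi$ decreases continuously from $1$ to $0$.

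**Theorem 2.** *Assume (4) and $\chi\nu\ell^3\to\hat\nu\in(0,\infty)$. Then $\liminf_V\epsilon_V(\nu)$ and $\limsup_V\epsilon_V(\nu)$ both converge to the unique solution $\mathcal E\in(0,1)$ of*

$$
\mathcal E=\Phi\Big(\frac{\hat\nu}{\sigma^2+\mathcal E}\Big).\tag{5}
$$

*The error of GP regression with the kernel (3) has the same limit.*

The solution is unique because the right side of (5), divided by $\mathcal E$, is strictly decreasing in $\mathcal E$.

**Corollary 3.** *Take the random walk kernel with fixed $a$, and let $p\to\infty$ and $\alpha,\beta\to0$. Put*

$$
\kappa=\frac{\sqrt q}{d(a-1)+2\sqrt q},\qquad \frac1\ell=\eta+\frac1{\sqrt{4\kappa p}}.
$$

*If $\eta\ell\to t\in[0,1]$, then (4) holds with $\psi(r)=\exp(-tr-(1-t)^2r^2)$.*

*Fix $\epsilon\in(0,1)$, and let $N$ be the least number of examples with optimal error at most $\epsilon$. The lower and upper limits of $N/V$ as $V\to\infty$ are of order $\max(p^{-1/2},\alpha+\beta)^3$. If $p(\alpha+\beta)^2\to\infty$, both satisfy (1).*

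The corollary is derived in Appendix A. At $t=0$, Equation (5) reduces to the master curve of Urry and Sollich (2013).

The relative weight of $\alpha$ and $\beta$ can be understood from the effect of the first example, which is governed by the sum of squared covariances. Missing edges remove paths, and multiply the contribution from distance $l$ by $(1-\alpha)^l$. Wrong edges keep the paths but force the student to discount each covariance, which gives a factor $(1-\beta)^{2l}$. Theorem 2 shows that this exchange rate holds along the whole curve, and that nonlinear inference cannot improve it.

## 4. Exact Learning Curves: Missing Edges

In this section all parameters are fixed and $V\to\infty$. We compare laws on $\mathbb R^V$ in the distance $\mathcal W=W_2/\sqrt V$, where $W_2$ is the quadratic Wasserstein distance. Its square is jointly convex.

### 4.1 Forgetting the Lost Edges

**Proposition 4.** $\ \mathbb E\,\mathcal W^2\big(\mathrm{Law}(f\mid G_0,G_s),\,\mathcal N(0,K[H_0])\big)\to0$.

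*Proof.* The matrices $K[G_0]$ and $K[H_0]$ are bounded and differ in $O(1)$ entries on average. The Powers–Størmer inequality gives $W_2^2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le\|\Sigma-\Sigma'\|_1$. It is therefore enough to compare $\mathrm{Law}(f\mid G_0)$ with $\mathcal N(0,K[G_0])$.

If $\xi$ is white noise on $\hat F$, the restriction of $\sqrt c(A_{\hat F})\xi$ to the original vertices has law $\mathcal N(0,K[F])$. Replacing $\sqrt c$ by a polynomial changes this law, in $\mathcal W$, by at most the uniform approximation error on $[-d,d]$. Fix such a polynomial, of degree $r\ge1$. Call the resulting field $f^F$ and its law $P_F$. We must compare $\mathbb E[P_G\mid G_0]$ with $P_{G_0}$.

All coordinates have bounded fourth moments. By Hölder's inequality we may therefore work with the transport distance $\mathcal W_1$ for the cost $V^{-1}\sum_i|f_i-f_i'|$.

*Restoring the edges in rounds.* Give each broken edge an independent uniform label in $\{1,\dots,m\}$. Let $F_j$ be $G_0$ together with the edges of label at most $j$, so that $F_0=G_0$ and $F_m=G$. We show that

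$$
\mathbb E\,\mathcal W_1\big(\mathbb E[P_{F_j}\mid F_0,\dots,F_{j-1}],\,P_{F_{j-1}}\big)\le O(m^{-2})+o(1).\tag{6}
$$

Convexity and the triangle inequality then give a total of $O(1/m)+o(1)$, and $m$ is arbitrary.

Write $F=F_{j-1}$. Condition on the earlier graphs and on the set of half-edges used in round $j$. Their pairing is uniform. Call such a half-edge *bad* if the ball of radius $2r$ around its vertex in $F$ contains a cycle or carries another half-edge of the round.

A bad half-edge requires either two nearby edges of $G$ with label $j$, or a nearby short cycle of $G$. The expected number of bad half-edges is therefore $O(V/m^2)+O(1)$.

Condition also on the new edges that have a bad end. The remaining half-edges of the round form a set $\mathcal A$, whose pairing $\pi$ is still uniform. Using common noise, $f^{F_j}$ and $f^{F+\pi}$ agree except within distance $r$ of the edges with a bad end. This accounts for the term $O(m^{-2})$.

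*One round.* For $e\in\mathcal A$, let $u_e$ list the noise on the first $r$ levels of the tree attached at $e$ in $\hat F$. Let $w_e$ list the noise on the first $r$ levels of the branch on the other side of $e$. All these regions are disjoint $q$-ary trees, so the $u_e,w_e$ are independent standard Gaussian vectors of the same fixed dimension.

A non-backtracking walk of length at most $r$ crosses at most one edge of $\pi$. Hence

$$
f^F=f^\circ+\sum_{e\in\mathcal A}L_eu_e,\qquad f^{F+\pi}=f^\circ+\sum_{e\in\mathcal A}L_ew_{\pi(e)}.
$$

Each matrix $L_e$ has boundedly many non-zero entries, all bounded. The field $f^\circ$ and the $w_e$ depend only on the noise $\xi'$ outside the trees attached at $\mathcal A$. It remains to couple $u$ and $\pi$, conditionally on $\xi'$.

Choose a quantiser $J$ with finitely many values and $\mathbb E|u_e-J(u_e)|\le\delta$. Divide $\mathcal A$ into classes according to $J(w_e)$. Given $\xi'$, both lists $(J(u_e))_e$ and $(J(w_{\pi(e)}))_e$ are invariant in law under permutations within classes. For the second list this follows by conjugating $\pi$.

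For each class and each value, count how often the value occurs in the class. Averaging over $\xi'$ as well, the counts in the two lists have equal means and variances $O(V)$.

Given $\xi'$, draw the two sets of counts, arrange the lists to agree in as many places as possible, and apply a common uniform permutation within classes. Both lists then have the correct conditional law, and they differ in $O(\sqrt V)$ places on average. Extending this to a coupling of $u$ and $\pi$ gives

$$
\mathbb E\sum_e|u_e-w_{\pi(e)}|\le2\delta dV+O_\delta(\sqrt V).
$$

Since $\delta$ is arbitrary, (6) follows. ∎

### 4.2 From Couplings to Learning Curves

We next show that a prior close to a Gaussian cannot be learned much faster than that Gaussian. Noise turns transport distance into relative entropy, an idea used for entropies by Polyanskiy and Wu (2016). We then apply the inequality of Talagrand (1996): $W_2^2(P,Q)\le2M\,\mathrm{KL}(P\|Q)$ if $Q$ is Gaussian with covariance at most $MI$.

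**Lemma 5.** *Let $\mathcal W(P,\mathcal N(0,\Sigma))=\delta$, and let $\epsilon_P$ be the optimal error for the prior $P$. For every $M>0$,*

$$
\sqrt{\epsilon(\Sigma)}\le\sqrt{\epsilon_P}+\sqrt{\frac{\operatorname{tr}\Sigma^2}{MV}}+\delta\Big(1+\frac{\sqrt{M\nu}}\sigma\Big).
$$

*For adaptively chosen distinct inputs the same holds, with $\nu$ replaced by $1$ in the last term and $\epsilon(\Sigma)$ replaced by $\min_x\operatorname{tr}\Gamma/V$.*

*Proof.* Couple $f\sim P$ and $g\sim\mathcal N(0,\Sigma)$ optimally. Compare the law of $(g,x,y)$ when the outputs are generated from $f$ with its law when they are generated from $g$. The relative entropy is at most

$$
\frac1{2\sigma^2}\,\mathbb E\sum_\mu(f_{x_\mu}-g_{x_\mu})^2\le\frac{\nu V\delta^2}{2\sigma^2}.
$$

For adaptive distinct inputs the bound is $V\delta^2/(2\sigma^2)$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $M$. Under the second law, $\Pi g$ given $(x,y)$ is Gaussian with covariance $\Pi\Gamma\Pi\le MI$. By the chain rule and Talagrand's inequality, the conditional law of $\Pi g$ under the first law has mean squared $W_2$ distance at most $M\nu V\delta^2/\sigma^2$ from this Gaussian.

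The square root of the total variance is 1-Lipschitz in $W_2$, and $\operatorname{tr}\Pi\Gamma\ge\operatorname{tr}\Gamma-\operatorname{tr}\Sigma^2/M$. This bounds from below the error of every estimator of $g$ based on the outputs from $f$. Finally, the root mean square errors per vertex of any one estimator for $f$ and for $g$ differ by at most $\delta$. ∎

When $P$ and $\Sigma$ depend on the graph, we apply the lemma conditionally and average by Minkowski's inequality.

### 4.3 Proof of Theorem 1

The GP predictor with kernel $K$ is linear in $y$, with operator norm at most $\|K\|^{1/2}/(2\sigma)$. By Proposition 4, its error changes by $o(1)$ if $f$ is replaced by a draw from $\mathcal N(0,K[H_0])$. Given $G_s$, that draw has covariance $K$, and the error of a linear predictor depends only on the covariance. Thus, for all $\alpha$ and $\beta$,

$$
\epsilon_V(\nu)\le\text{error of GP regression with }K=\mathbb E\,\epsilon(K)+o(1).\tag{7}
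$$

(a) If $\beta=0$ then $K=K[H_0]$. Proposition 4 and Lemma 5, with $M\to\infty$ after $V\to\infty$, give $\epsilon_V(\nu)\ge\mathbb E\,\epsilon(K)-o(1)$.

To identify the limit, let $D$ be the diagonal matrix of example counts divided by $\sigma^2$. Then

$$
\Gamma=K-KD^{1/2}(I+D^{1/2}KD^{1/2})^{-1}D^{1/2}K.
$$

Capping the counts at $n$ changes $\Gamma$ by a matrix of bounded norm, whose rank is at most the number of capped vertices. The effect on the error is therefore uniformly small for large $n$.

With capped counts, the inverse can be approximated uniformly by a polynomial. Local convergence of the graph and the counts then gives convergence to the corresponding posterior variance on the percolated tree. As $n\to\infty$, this tends to $\epsilon_{\rm tree}(\nu,\alpha)$ by martingale convergence.

(b) Reveal $G_0$ to the student, and apply Proposition 4 and Lemma 5 with $\Sigma=K[H_0]$. For any inputs, $0\le\Sigma-\Gamma\le\Sigma$ and $\Sigma-\Gamma$ has rank at most $N$. So $\operatorname{tr}\Gamma\ge V-\sqrt{N\operatorname{tr}\Sigma^2}$. By (2),

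$$
\frac1V\mathbb E\operatorname{tr}\Sigma^2\le\frac32\sum_l(1+l)^2(1-\alpha-\beta)^l\le\frac3{(\alpha+\beta)^3},
$$

and the bound follows. ∎

## 5. Master Curves: Missing and Wrong Edges

We now assume the hypotheses of Theorem 2. Limits are taken with $V\to\infty$ first and $\ell\to\infty$ second, and are in probability for random quantities. Constants implied by $\lesssim$ are independent of $V$ and of the position in the sequence.

### 5.1 Kernel Eigenvalues

Let $g_K(h)=V^{-1}\operatorname{tr}K(I+hK)^{-1}$.

**Lemma 6.** *Uniformly in $z\ge0$, $\ g_K(z/(\chi\ell^3))\to\Phi(z)$. Also $\mathbb E\operatorname{tr}K^2\lesssim V\ell^3$.*

*Proof.* The second claim follows from $\mathbb E\operatorname{tr}K^2\le V\sum_lv_l(C_le^{-\eta l})^2$, together with (2) and (4).

*The damped kernel on the full tree.* The kernel $C_le^{-\eta l}$ is positive semi-definite on the tree, being an average of percolated kernels. Its spectral function is

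$$
c_\eta(\vartheta)=\sum_lv_lC_le^{-\eta l}\varphi_l(\vartheta),\qquad 0\le c_\eta\lesssim\ell^3 .
$$

By (2), (4) and dominated convergence, $c_\eta(k/\ell)/(\chi\ell^3)\to S(k)$. In particular $S\ge0$.

The function $4\pi S$ is the Fourier transform of $\psi(|\cdot|)$ on $\mathbb R^3$. Fourier inversion therefore gives $\frac2\pi\int k^2S\,\mathrm dk=\psi(0)=1$.

By Scheffé's lemma, the probability measure $c_\eta\,\mathrm d\rho$, written in the variable $k=\ell\vartheta$, converges in total variation to $\frac2\pi k^2S\,\mathrm dk$. Hence, for every $m\ge2$,

$$
(\chi\ell^3)^{1-m}\int c_\eta^m\,\mathrm d\rho\to\frac2\pi\int k^2S^m\,\mathrm dk.\tag{8}
$$

*Comparison with $K$.* Take $m$ vertices of the tree, the first being the root. Let $l_1,\dots,l_m$ be their successive distances in cyclic order, and let $n$ be the number of edges in the subtree they span. The tour crosses each of these edges a positive even number of times, so $\sum_i l_i=2n+2j$ with $j\ge0$.

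The subtree is visible with probability $(1-\alpha)^n$. Local convergence of the graph gives

$$
\lim_V\frac1V\operatorname{tr}K^m=\sum_{\text{tuples}}(1-\alpha)^{-j}\prod_iC_{l_i}e^{-\eta l_i}.
$$

Without the factor $(1-\alpha)^{-j}$, this sum is $\int c_\eta^m\,\mathrm d\rho$. The sum of the absolute values of its terms is $O(\ell^{3(m-1)})$, because the kernel $|C_l|e^{-\eta l}$ has both operator norm and squared row norm $O(\ell^3)$.

For $j\le\sqrt\ell$ the factor is $1+o(1)$, since $\alpha\lesssim1/\ell$. For the other terms, add the vertices one at a time to see that $O((n+1)^{2m}q^n)$ tuples span $n$ edges. By (4), the terms with $j>\sqrt\ell$ contribute at most a constant times

$$
\big(q(1-\alpha)\big)^{-\sqrt\ell}\sum_n(n+1)^{3m}e^{-2n/(B\ell)}\to0.
$$

So (8) also holds with $V^{-1}\operatorname{tr}K^m$ in place of the integral on the left.

Let $\lambda_i$ be the eigenvalues of $K$. We have shown that the moments of the probability measure $V^{-1}\sum_i\lambda_i\delta_{\lambda_i/(\chi\ell^3)}$ converge to those of the bounded variable $S(k)$ under $\frac2\pi k^2S\,\mathrm dk$. Weak convergence follows. Integrating $1/(1+z\lambda)$ gives the claim for each $z$, and monotonicity makes it uniform. ∎

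### 5.2 The Eigenvalue Approximation

**Proposition 7.** $\ \epsilon(K)\to\mathcal E$.

The first step below is a quantum ergodicity estimate in the spirit of Anantharaman and Le Masson (2015); see also Bordenave et al. (2026). The second is the usual leave-one-out argument for sample covariance matrices (Bai and Zhou, 2008).

We use Friedman's theorem (Friedman, 2008; for random pairings, Bordenave, 2020). It states that, with probability tending to one, the adjacency matrix of $G_1$ has norm at most $2\sqrt q+o(1)$ on vectors of mean zero.

*Proof. Step 1: posterior variances are nearly equal.* For any matrix $0\le\Gamma\le K$, put $u_i=\Gamma_{ii}-\operatorname{tr}\Gamma/V$. Then $u$ has mean zero and $|u_i|\le1$. We claim that $|u|^2/V\to0$, uniformly in $\Gamma$.

Let $X=K^{1/2}\operatorname{diag}(u)K^{1/2}$. Since $\Gamma=K^{1/2}QK^{1/2}$ for some $0\le Q\le I$, we have $|u|^2=\operatorname{tr}QX\le\|X\|_1$. At most $V/s$ eigenvalues of $K$ exceed $s$. Splitting along the corresponding eigenspace gives

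$$
|u|^2\le2\sqrt{V/s}\,\|X\|_2+\sum_{\lambda_i\le s}\lambda_i\le2\sqrt{V/s}\,\|X\|_2+2Vg_K(1/s).
$$

Take $s=\delta\ell^3$ with $\delta$ small. By Lemma 6, it suffices to show that

$$
\|X\|_2^2=\sum_lC_l^2e^{-2bl}\,u^{\mathsf T}A_l(H)u=o(V\ell^3).\tag{9}
$$

Fix $R\geq 1$ and an integer $j\geq 1$. The terms with $l\le j$ contribute $O_j(V)$. Those with $l>R\ell$ are bounded by their values at $u\equiv1$. The expected sum of these is at most $V\sum_{l>R\ell}v_l(C_le^{-\eta l})^2$, an arbitrarily small multiple of $V\ell^3$ for large $R$.

For the remaining terms, let $U_j(i\to i')$ be the sum of $u$ over the endpoints of the $j$-step non-backtracking continuations of the edge $i\to i'$ in $G_1$. Then

$$
U_j(i\to i')=(A_j(G_1)u)_{i'}-U_{j-1}(i'\to i).
$$

Friedman's theorem gives $|A_j(G_1)u|\le(v_j\varphi_j+o(1))\sqrt V$. The average of $q^{-j}|U_j|$ over directed edges is therefore $O(jq^{-j/2})$.

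Let $\zeta_j$ be the fraction of $j$-step non-backtracking walks in $G_1$ that are not contained in $H$. It does not depend on $u$, and its mean is at most $j\alpha+o(1)$. Splitting off the last $j$ steps of each walk gives, for $l>j$,

$$
|u^{\mathsf T}A_l(H)u|\lesssim Vv_l\,(jq^{-j/2}+\zeta_j).
$$

So the terms with $j<l\le R\ell$ contribute $O\big(VR^3\ell^3(jq^{-j/2}+\zeta_j)\big)$. Choosing $R$ large and then $j$ large proves (9).

*Step 2: leaving out one example.* Condition on the graph, and put $h=\nu/(\sigma^2+\epsilon(K))$. Let $\phi_i$ be the $i$th column of $K^{1/2}$, which is a unit vector. The posterior covariance is $\Gamma=K^{1/2}QK^{1/2}$ with

$$
Q=\Big(I+\sigma^{-2}\sum_\mu\phi_{x_\mu}\phi_{x_\mu}^{\mathsf T}\Big)^{-1}.
$$

A prime will indicate that one example is omitted. The resolvent identity and the Sherman–Morrison formula give

$$
g_K(h)-\epsilon(K)=\frac1V\,\mathbb E\sum_i\Big(\frac\nu{\sigma^2+\Gamma'_{ii}}-h\Big)\phi_i^{\mathsf T}Q'K(I+hK)^{-1}\phi_i+o(1).
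$$

The last term, which vanishes as $V\to\infty$, accounts for rounding $N$ and for the rank-one difference $Q'-Q$. Since $\|K(I+hK)^{-1}\|\le1/h$,

$$
|g_K(h)-\epsilon(K)|\le\frac1{\sigma^2V}\,\mathbb E\sum_i|\Gamma'_{ii}-\epsilon(K)|+o(1).
$$

Changing or omitting one input changes $\operatorname{tr}\Gamma$ by at most $\|K\|$. So $\operatorname{tr}\Gamma'/V$ concentrates at $\epsilon(K)$ as $V\to\infty$, and by Step 1 the right side tends to zero. Lemma 6 and uniqueness in (5) finish the proof. ∎

### 5.3 A Central Limit Theorem for Wrong Edges

It remains to show that the student gains nothing by trying to detect wrong edges. A comparison of covariances is not enough, because $K[H_0]$ differs from $K$ at relative order one when $b\ell$ is of order one. We show that the *mixture* of the Gaussians $\mathcal N(0,K[H_0])$ is nevertheless close to $\mathcal N(0,K)$.

We remove the wrong edges gradually and bound the speed at which the mixture moves. Bounding Wasserstein speed by Gaussian integration by parts and a Hermite series follows Ledoux et al. (2015) and Bonis (2020). Here we apply the idea to a martingale of covariance matrices.

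**Lemma 8.** *Delete the elements of a finite set independently at rate one, and let $\omega_t$ be the set remaining at time $t$. Let $\Sigma(\omega)$ be positive semi-definite matrices and put $\Sigma_t=\mathbb E[\Sigma(\omega_b)\mid\omega_t]$. Write $\Delta_e$ for the jump of $\Sigma_t$ when $e\in\omega_t$ is deleted. Let $s>0$ and $0\le T\le b$. Suppose that, for all $t<T$ and all states,*

$$
\|\Delta_e\|_2\le s/2,\qquad\sum_{e,e'}(\operatorname{tr}\Delta_e\Delta_{e'})^2\le\Lambda^2 .
$$

*Then*

$$
W_2\big(\mathbb E\,\mathcal N(0,\Sigma_T+sI),\ \mathcal N(0,\Sigma_0+sI)\big)\le T\Lambda s^{-3/2}.
$$

*Proof.* Let $n$ be the density of $\mathcal N(0,\Sigma_t+sI)$, let $n_e$ be this density after the jump $\Delta_e$, and let $\mu_t=\mathbb E\,n$. The martingale $\Sigma_t$ has drift $-\sum_e\Delta_e$ between jumps, so

$$
\partial_t\mu_t=\mathbb E\sum_e\Big(n_e-n-\tfrac12\langle\Delta_e,\nabla^2n\rangle\Big).
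$$

The Hermite tensors $\mathsf H_m=(-1)^m\nabla^mn/n$ of different orders are orthogonal in $L^2(n)$. As the covariance is at least $sI$, every tensor $Y$ of order $m$ satisfies

$$
\int\langle Y,\mathsf H_m\rangle^2\,n\le m!\,s^{-m}\|Y\|_2^2 .
$$

Since $\|\Delta_e\|_2\le s/2$, the series $\sum_{k\ge0}\langle\Delta_e^{\otimes k},\mathsf H_{2k}\rangle/(2^kk!)$ converges in $L^2(n)$. Taking Fourier transforms shows that its sum is $n_e/n$.

Put $Y_k=\sum_e\Delta_e^{\otimes k}$, and define a vector field by contracting all indices but one:

$$
w=\sum_{k\ge2}\frac{Y_k\cdot\mathsf H_{2k-1}}{2^kk!}.
$$

The terms $k=0,1$ cancel in the formula for $\partial_t\mu_t$, leaving $\partial_t\mu_t=-\nabla\cdot\mathbb E[nw]$ in the sense of distributions. Moreover,

$$
\|Y_k\|_2^2=\sum_{e,e'}(\operatorname{tr}\Delta_e\Delta_{e'})^k\le(s/2)^{2k-4}\Lambda^2 .
$$

Orthogonality then gives

$$
\int|w|^2n\le\sum_{k\ge2}\frac{(2k-1)!}{4^kk!^2}\,s^{1-2k}\|Y_k\|_2^2\le\Lambda^2s^{-3}.
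$$

By Jensen's inequality, the velocity $\mathbb E[nw]/\mu_t$ has norm at most $\Lambda s^{-3/2}$ in $L^2(\mu_t)$. For a solution of the continuity equation, $W_2(\mu_0,\mu_T)$ is at most the time integral of this norm (Ambrosio et al., 2008, Theorem 8.3.1). ∎

**Proposition 9.** *Let $P=\mathbb E[\mathcal N(0,K[H_0])\mid G_s]$. Then $\mathbb E\,\mathcal W^2(P,\mathcal N(0,K))\to0$.*

*Proof.* Given $G_s$, delete the edges of $H$ at rate one. At time $b$ the remaining graph has the law of $H_0$. Take $\Sigma(\omega)=K[\omega]$, so that $\Sigma_0=K$. Fix $\delta>0$ and set

$$
s=\delta\ell^3,\qquad\tau=\ell^{-5/4},\qquad T=\max(b-\tau,0).
$$

*Up to time $T$.* An entry of $\Delta_e$ vanishes unless its two vertices are joined by a path through $e$ of length $l\le p$. In that case its modulus is at most $\varphi_le^{-\tau l}$, because $b-t\ge\tau$.

Thus $\operatorname{tr}\Delta_e\Delta_{e'}$ vanishes unless $e$ and $e'$ are the end edges of a path with $m\le p$ edges. Summing over extensions of that path by $i$ and $j$ edges at its two ends gives

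$$
|\operatorname{tr}\Delta_e\Delta_{e'}|\le2\sum_{i,j\ge0}q^{i+j}\varphi_{m+i+j}^2e^{-2\tau(m+i+j)}\lesssim q^{-m}\tau^{-4}.
$$

For each $e$ and $m$ there are at most $2q^{m-1}$ choices of $e'$. So we may take $\Lambda^2\lesssim V\tau^{-8}$. Also $\|\Delta_e\|_2\lesssim\ell^{5/2}$, which is eventually below $s/2$. Since $T\le\eta\lesssim1/\ell$, Lemma 8 bounds the squared distance $\mathcal W^2$ covered up to time $T$ by

$$
O(\ell^{-2}\tau^{-8}s^{-3})=O(\delta^{-3}\ell^{-1}).
$$

*From $T$ to $b$.* Summing the conditional variances of the entries and averaging over the graph,

$$
\mathbb E\|\Sigma_b-\Sigma_T\|_2^2\le V\tau\sum_l l\,v_lC_l^2(1-\alpha-\beta)^l\lesssim V\tau\ell^4 .
$$

Here we used $1-\alpha-\beta\le e^{-\eta}$, $|C_l|\le\varphi_l$ and (4). Couple the Gaussians through the square roots of their covariances. Because

$$
\|(\Sigma_b+sI)^{1/2}-(\Sigma_T+sI)^{1/2}\|_2^2\le\frac{\|\Sigma_b-\Sigma_T\|_2^2}{4s},
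$$

this step costs $O(\delta^{-1}\ell^{-1/4})$ in expected squared distance.

Together the two steps show that $P$ and $\mathcal N(0,K)$ become close once independent noise of variance $s$ is added at every vertex.

*Removing the added noise.* Both laws have covariance $K$. For either one, the contraction $K(K+sI)^{-1}$ recovers the field from its noisy version with mean squared error $g_K(1/s)$ per vertex. By the triangle inequality and Lemma 6,

$$
\limsup\mathbb E\,\mathcal W^2(P,\mathcal N(0,K))\le4\Phi(\chi/\delta).
$$

Now let $\delta\to0$. ∎

### 5.4 Proof of Theorem 2

Equation (7) and Proposition 7 give the upper bound, and show that GP regression with $K$ attains $\mathcal E$.

Propositions 4 and 9, together with convexity, give

$$
\mathbb E\,\mathcal W^2\big(\mathrm{Law}(f\mid G_s),\mathcal N(0,K)\big)\to0 .
$$

Apply Lemma 5 conditionally on $G_s$, with $M=M_0\ell^3$. The product $M\nu$ is bounded, so the last term of the lemma vanishes in the limit. By Lemma 6, the term containing $\operatorname{tr}K^2$ is $O(M_0^{-1/2})$. Letting $M_0\to\infty$ and using Proposition 7 gives the lower bound. ∎

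## 6. Conclusions and Further Work

On a large random regular graph, the accuracy of the edges limits how much a student can gain from smoothness. For the random walk kernel, damage affects the master curve once the fraction of damaged edges reaches order $p^{-1/2}$. Well beyond that point the learning curve is (1), independently of $p$. In the limits we have studied, trying to repair the graph from the examples gives no advantage over the linear predictor with kernel (3).

Three restrictions should be kept in mind.

- For wrong edges we find the optimal curve only in the scaling limit. At fixed parameters we have the bounds in Theorem 1(b) and (7).
- We take $V\to\infty$ first. The results do not cover lengthscales that grow fast enough with $V$ to feel the cycles of the graph.
- We use regularity. On an irregular graph, the shape of the branch behind a lost edge affects the visible covariances, so the examples carry information about that shape. Finding the optimal curve there, with either local or global normalisation, is an open problem.

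## Appendix A. Scaling Form of the Random Walk Kernel

We prove Corollary 3. The random walk kernel is proportional to $[1-2\kappa(1-\cos\vartheta)]^p$, where $4\kappa<1$. By (2) and Laplace's method, its normalising factor is of order $p^{3/2}$. Under $c\,\mathrm d\rho$, the variable $\sqrt{\kappa p}\,\vartheta$ converges to the law with density proportional to $k^2e^{-k^2}$.

As $\vartheta\to0$ with $l\vartheta$ bounded, $\varphi_l(\vartheta)/\varphi_l-\sin(l\vartheta)/(l\vartheta)\to0$. Averaging gives $C_l/\varphi_l\to e^{-y^2}$ whenever $l/\sqrt{4\kappa p}\to y<\infty$. This is the last condition in (4), with the stated $\psi$. The first condition holds because $\eta\ell\le1$.

For the remaining condition, the formulas of Section 2.1 give

$$
C_l=\frac{q^{-l/2}}{2\pi}\int_{-\pi}^{\pi}c(2\sqrt q\cos\vartheta)\,\frac{1-e^{2i\vartheta}}{1-e^{2i\vartheta}/q}\,e^{il\vartheta}\,\mathrm d\vartheta .
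$$

The integrand is periodic and has no pole in the upper half-plane, so we may shift to $\vartheta=y+ip^{-1/2}$. On this line $|c|\lesssim p^{3/2}e^{-py^2/B}$ for a suitable constant $B$, and the fraction is $O(|y|+p^{-1/2})$. Hence

$$
|C_l|\lesssim q^{-l/2}\sqrt p\,e^{-l/\sqrt p}.
$$

Use this for $l\ge\sqrt p$, and $|C_l|\le\varphi_l$ otherwise. We obtain $|C_l|\lesssim\varphi_le^{-l/\sqrt p}$, which completes (4).

The optimal error is monotone in $N$. So Theorem 2 shows that the number of examples needed for error $\epsilon$ satisfies

$$
\chi\ell^3N/V\to(\sigma^2+\epsilon)\,\Phi^{-1}(\epsilon).
$$

Every sequence has a subsequence along which $\eta\ell$ converges. It follows that $N/V$ is of order $\ell^{-3}$, and hence of order $\max(p^{-1/2},\alpha+\beta)^3$.

If $p(\alpha+\beta)^2\to\infty$, then $t=1$ and $\psi(r)=e^{-r}$. In this case $S(k)=2/(1+k^2)^2$ and

$$
\Phi(z)=\frac4\pi\int_0^\infty\frac{k^2\,\mathrm dk}{(1+k^2)^2+2z}=\Big(\frac2{1+\sqrt{1+2z}}\Big)^{1/2}.
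$$

Therefore $\Phi^{-1}(\epsilon)=2(1-\epsilon^2)/\epsilon^4$. Since $1/\ell\sim\beta+\alpha/2$, this is (1). ∎
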